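\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\ov}{\mathrm{ov}}

\begin{document}

\title{Counting Maximal Cubes in Unions of Integer Hypercubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many inclusion-maximal axis-aligned cubes a union of $n$ such cubes
in $\Z^d$ can contain, for fixed $d$. These cubes are the prime implicants of a
monadic DNF formula with $n$ terms, and the possible answers of the maximal cube
oracle of Markgraf, Stan and Lin. Known results on empty boxes place the maximum
between $\Omega(n^d)$ and $O(n^{2d-2})$. We show that neither exponent is right
in general: for every sufficiently large fixed $d$, the maximum is
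$n^{2d-4+o(1)}$. The lower bound holds for all $d\geq4$, and improves on $n^d$
from dimension five on. In dimension three, we show that the maximum is cubic up
to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a set $X\subseteq\Z^d$ described by $n$ rules, each of which confines
every variable to an interval. It might be a program invariant, or the set of
inputs that a classifier accepts. Geometrically, $X$ is a union of $n$
axis-aligned hypercubes (\emph{cubes} for short; their sides may have different
lengths). Overlapping rules justify further rules of the same form, and the most
general of these are the \emph{maximal cubes} contained in $X$.

Markgraf, Stan and Lin~\cite{MSL21} learn $X$ from subset and equivalence queries
by collecting maximal cubes. They bound the running time by observing that there
are at most $n^{2d}$ such cubes, and they exhibit a planar target with
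quadratically many. In this paper, we ask for the true value:
\begin{quote}
\emph{What is the largest number $M_d(n)$ of maximal cubes in a union of $n$
cubes in $\Z^d$, when $d$ is fixed?}
\end{quote}

To our knowledge this question has not been studied, but two neighbouring ones
are settled. First, $n$ \emph{points} determine $\Theta(n^d)$ maximal empty boxes
in the worst case; see Kaplan \emph{et al.}~\cite{KRSV08}, Backer and
Keil~\cite{BK10}, and Dumitrescu and Jiang~\cite{DJ13}. A cube with $n$ points
removed is a union of $O(n)$ cubes, so $M_d(n)=\Omega(n^d)$. Second, Edmonds
\emph{et al.}~\cite{EGLM01} showed that an \emph{arbitrary} subset of a grid of
side $n$ contains $\Theta(n^{2d-2})$ maximal cubes in the worst case. The faces of
$n$ cubes span a grid of side $O(n)$, so $M_d(n)=O(n^{2d-2})$. These two bounds
agree only in the plane.

In unbounded dimension, the question includes the classical one of counting the
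prime implicants of a boolean DNF formula, where the answer is
exponential~\cite{CM78}. Maximal cubes around a given point also serve as
explanations of classifiers, and Amadori \emph{et al.}~\cite{ABSTZ26} recently
studied their enumeration for tree ensembles.

\paragraph*{Contributions.}
We determine the exponent of $M_d(n)$ in all but finitely many dimensions. For
$d\geq 23040$,
\[
 n^{2d-4}\,2^{-O(\sqrt{\log n})}\;\leq\;M_d(n)\;\leq\;n^{2d-4}\log^{O(1)}n .
\]
The lower bound holds for every $d\geq4$ (Theorem~\ref{thm:lower}). The upper
bound is Theorem~\ref{thm:exact}, whose threshold we have not optimized. In every
dimension $d\geq 2$, the exponent is at most $2d-4+64/(d+16)$
(Theorem~\ref{thm:all}). Some restriction on $d$ is necessary in the exact
result, since $2d-4<d$ for $d\leq3$. We settle the exponent in dimension three
separately, by proving $M_3(n)=O(n^3\log^3n)$ (Theorem~\ref{thm:three}).

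The number four arises as follows. A cube has $2d$ faces, and a single equation
$u_1+\dots+u_k=\mathrm{const}$ can block $k$ of them at the cost of one degree of
freedom. About $n$ cubes suffice to express this equation over a range of size
$n$, provided that $k-1$ other axes are available as working space. One equation
can thus block $d/2$ faces, and four equations block them all. The upper bound
shows that working space cannot be avoided, and that no other way of sharing it
does better.

Our construction uses the idea, due to K\"unnemann~\cite{Kun22} and developed by
Gorbachev and K\"unnemann~\cite{GK23}, of storing digits in reverse order so that
few boxes can check their consistency. The upper bounds use an unbalanced version
of the partition of Overmars and Yap~\cite{OY91}, an encoding in the spirit of
Paturi, Pudl\'ak and Zane~\cite{PPZ99}, and the random-order proof of the Caro--Wei
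form of Tur\'an's theorem (see~\cite{AS16}).

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes the notation and states two standard tools, which
are proved in the appendix. Sections~\ref{sec:lower} and~\ref{sec:upper} contain
the lower and upper bounds, and Section~\ref{sec:three} treats dimension three.
Section~\ref{sec:app} draws consequences for monadic formulas and learning, and
Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Intervals $[l,u]$ are intervals of integers, logarithms are in base~$2$, and
$z^+=\max(z,0)$ for a number $z$. For a point $p\in\Z^d$ and an \emph{axis}
$x\in[1,d]$, we write $p[x]$ for its $x$-th coordinate, and $p[x/z]$ for the point
obtained by changing this coordinate to $z$. Points are ordered component-wise,
and $e_x$ is the $x$-th unit vector. Constants hidden in $O(\cdot)$ depend on $d$
only.

\paragraph*{Hypercubes.}
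A \emph{cube} is a product $B=B_1\times\dots\times B_d$ of nonempty finite
intervals, its \emph{sides}. It is \emph{maximal} in $X$ if $B\subseteq X$ and no
strictly larger cube is contained in $X$. The \emph{cuts} of a side $[l,u]$ are
$l-\frac12$ and $u+\frac12$. A cube $R$ \emph{splits} an interval on axis $x$ if
$R_x$ contains some but not all of its points.

\begin{lemma}[General position]\label{lem:gp}
The maximum $M_d(n)$ is attained by a set
$X=R_1\cup\dots\cup R_n\subseteq[1,2n-1]^d$ such that, on each axis, the $2n$ cuts
of the cubes $R_1,\dots,R_n$ are distinct.
\end{lemma}

All upper bounds below are proved for such a set $X$. The next lemma divides
space into cells in which the complement of $X$ is a product along the first $k$
axes.

\begin{lemma}[Partition, after~\cite{OY91}]\label{lem:part}
Let $X$ be as in Lemma~\ref{lem:gp}, let $\Gamma$ be a cube, let $r_1,\dots,r_d$
be positive integers, and let $k\in[0,d]$. Then $\Gamma$ can be partitioned into
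at most
\[
 \prod_{y=1}^d\Bigl(\bigl\lceil |\Gamma_y|/r_y\bigr\rceil
   +2\sum_{x<y,\;x\leq k}r_x\Bigr)
\]
cubes $Z$, called \emph{cells}, such that $|Z_x|\leq r_x$ for all $x$ and
\[
 Z\setminus X=Y_1\times\dots\times Y_k\times Y'
\]
for some sets $Y_x\subseteq Z_x$ and $Y'\subseteq Z_{k+1}\times\dots\times Z_d$.
For $k=d$, the factor $Y'$ is absent.
\end{lemma}

\section{Lower bound}\label{sec:lower}

\subsection{Addition with few cubes}

Let $2\leq k\leq d$ and $b\geq2$, let $m$ be a positive multiple of $k-1$, and put
$Q=b^m$. We write the numbers in $[0,Q-1]$ with $m$ digits in base $b$, the most
significant first. The $t$-th \emph{column} of $u\in[0,Q-1]^k$ is the $k$-tuple
formed by the $t$-th digits of its coordinates. Let $S_k$ be the set of points all
of whose columns have sum $b-1$.

The set $S_k$ lies on the hyperplane $\sum_iu[i]=Q-1$, and has nearly $Q^{k-1}$
points when $b$ is large. Nevertheless, it is a projection of the complement of
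little more than $Q$ cubes.

\begin{lemma}[Adder]\label{lem:adder}
There is a union $X_k$ of $O(mb^{m+k-1})$ cubes in $[0,Q-1]^{2k-1}$ such that the
projection of $[0,Q-1]^{2k-1}\setminus X_k$ to the first $k$ axes is $S_k$.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the set of $k$-tuples of digits with sum $b-1$, and let
$q=m/(k-1)$. Since $|\Sigma|\leq b^{k-1}$, the lexicographic order identifies the
words of length $q$ over $\Sigma$ with an initial segment of $[0,Q-1]$. Write a
point as $(u,y)$, with $u\in[0,Q-1]^k$ and $y\in[0,Q-1]^{k-1}$. We first cover,
with at most $k-1$ cubes, the points for which some $y[c]$ is not a word.

Each $t\in[1,m]$ is uniquely of the form $(g-1)(k-1)+c$, with $g\in[1,q]$ and
$c\in[1,k-1]$. We require that
\[
 \text{column $t$ of $u$ equals letter $q+1-g$ of $y[c]$.}
\]
A mismatch in the $i$-th entry can be read from the first $t$ digits of $u[i]$
and the first $q+1-g$ letters of $y[c]$. Fixing these two prefixes defines a cube.
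Hence the points with this mismatch form a union of at most
\[
 b^t\,|\Sigma|^{q+1-g}\leq b^{(k-1)g}\,b^{(k-1)(q+1-g)}=b^{m+k-1}
\]
cubes, which we add to $X_k$ for all $i$ and $t$. Every letter of $y$ occurs in
exactly one requirement. So $u$ extends to an uncovered point if and only if all
its columns belong to $\Sigma$. \qed
\end{proof}

Let $A_k$ be the set of points whose first $m-1$ columns have sum $b-1$ and whose
last column has sum $b-2$. The coordinates of $a\in A_k$ add up to $Q-2$, and
incrementing one of them causes no carry. Therefore
\begin{equation}\label{eq:antichain}
 \text{no point of $S_k$ is $\leq a$,}\qquad\text{and}\qquad
 a+e_i\in S_k\ \text{ for all }i\in[1,k].
\end{equation}
Moreover $|\Sigma|=\binom{b+k-2}{k-1}\geq b^{k-1}/(k-1)!$, and there are
$\binom{b+k-3}{k-1}\geq|\Sigma|/k$ choices for the last column. Thus
$|A_k|\geq Q^{k-1}/(k!)^m$.

\subsection{Combining four adders}

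Intuitively, the axes that hold $y$ are not used up. A cube that spans the whole
range of $y$ sees only the projection $S_k$, and its faces on these axes can be
blocked further out by other adders.

\begin{theorem}[Lower bound]\label{thm:lower}
For every fixed $d\geq4$, some union of at most $n$ cubes in $\Z^d$ contains
$n^{2d-4}\,2^{-O(\sqrt{\log n})}$ maximal cubes with a common point.
\end{theorem}

\begin{proof}
Divide the axes into two groups, of sizes $\lfloor d/2\rfloor$ and
$\lceil d/2\rceil$. Each size $k$ satisfies $k\geq2$ and $2k-1\leq d$. Let $m$ be a
multiple of $k-1$ for both sizes, and take $b=2^m$, so that $Q=2^{m^2}$.

The intervals $[-Q,-1]$, $[0,Q-1]$ and $[Q,2Q-1]$ divide $[-Q,2Q-1]^d$ into $3^d$
regions. For each group $G$, two regions are \emph{special}. The upper one uses
$[Q,2Q-1]$ on the axes of $G$, the lower one uses $[-Q,-1]$ on them, and both use
$[0,Q-1]$ on the other axes. We identify them with $[0,Q-1]^d$ by applying
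$z\mapsto z-Q$, respectively $z\mapsto-1-z$, on the axes of $G$.

Let $X$ consist of all non-special regions, together with a copy of
$X_k\times[0,Q-1]^{d-2k+1}$ in each special region. Here $k=|G|$, and the first $k$
axes of $X_k$ are placed on $G$. This takes $O(m2^{m^2+dm})$ cubes.

For $a,a'\in[0,Q-1]^d$, consider the cube
\[
 B=\prod_{x=1}^d\bigl[-1-a'[x],\;Q+a[x]\bigr],
\]
which contains the origin. Write $a_G$ for the restriction of $a$ to $G$. In the
upper region of $G$, the cube $B$ consists of all points whose restriction to $G$
is $\leq a_G$. By Lemma~\ref{lem:adder}, this part of $B$ lies in $X$ if and only
if no point of $S_k$ is $\leq a_G$. The same holds for the lower region and $a'_G$.

Now choose $a_G,a'_G\in A_{|G|}$ for both groups. By~\eqref{eq:antichain}, the cube
$B$ lies in $X$, and ceases to do so when any face is moved outwards by one. So
$B$ is maximal. The four values of $|G|-1$ add up to $2d-4$, which gives
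$Q^{2d-4}2^{-O(m)}$ choices. Finally, take the largest admissible $m$ for which our
bound on the number of cubes is at most $n$. Then $m^2=\log n-O(\sqrt{\log n})$.
\qed
\end{proof}

\section{Upper bound}\label{sec:upper}

We fix $d\geq 2$ and a set $X$ as in Lemma~\ref{lem:gp}. Let $T$ be the least even
integer with $2^T>2n$. A maximal cube is described by $2d$ numbers of $T$ bits
each, and our goal is to save $4T$ of these bits.

\subsection{Blockers and profiles}

Let $V$ be a set of $2d$ symbols, called \emph{walls}: a lower and an upper one
for each axis. If $B_x=[l,u]$, the two walls of axis $x$ have \emph{positions}
$l-1$ and $u+1$ in $B$. We write $B(j)$ for the position of wall $j$. For
$B\subseteq X$, it is a $T$-bit number.

\begin{definition}[Blocker]
Let $B$ be a maximal cube and $i$ a wall on axis $x$. A \emph{blocker} of $i$ is a
point $p\notin X$ such that $p[x]=B(i)$ and $p[y]\in B_y$ for all $y\neq x$.
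\end{definition}

Blockers exist by maximality. We fix one, $p(B,i)$, at minimum $L_1$-distance from
the centre of $B$. For a wall $j$ on axis $y$, put
$\delta_{ij}=|B(j)-p(B,i)[y]|$. Then $\delta_{ii}=0$, and $1\leq\delta_{ij}<2^T$
for $j\neq i$.

\begin{definition}[Profile]
The \emph{profile} of $B$ is the matrix given by $\ell_{ii}=T$ and
$\ell_{ij}=T-\lfloor\log\delta_{ij}\rfloor$ for $j\neq i$. A \emph{class} is the
set of all maximal cubes with a given profile.
\end{definition}

Intuitively, $\ell_{ij}$ is the number of leading bits of $B(j)$ needed to certify
that the blocker of $i$ is on the inner side of wall $j$. Formally,
\begin{equation}\label{eq:dist}
 \delta_{ij}<2^{T-\ell_{ij}+1}\ \text{ for all }j,\qquad
 \delta_{ij}\geq2^{T-\ell_{ij}}\ \text{ for }j\neq i.
\end{equation}
There are at most $T^{4d^2}$ classes, so it suffices to bound one class $\A$. We
denote its profile by $\ell$. For a set $F$ of axes, $V_F$ is the set of their
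$2|F|$ walls, and $\A_F=\{(B(j))_{j\in V_F}\mid B\in\A\}$.

\begin{definition}[Run]
A \emph{run} is a sequence $\rho=(i_1,\dots,i_m)$ of distinct walls. Put $t_1=0$
and $t_r=\max_{r'<r}\ell_{i_{r'}i_r}$ for $r>1$. The \emph{loss} of $\rho$ is
$\sum_rt_r$, and its \emph{value} is $\val(\rho)=\sum_r(T-t_r)$.
\end{definition}

\begin{lemma}[Encoding]\label{lem:enc}
If no wall of a run $\rho$ belongs to $V_F$, then
\[
 |\A|\leq|\A_F|\cdot2^{2(d-|F|)T-\val(\rho)}.
\]
In particular, $|\A|\leq2^{2dT-\val(\rho)}$ for every run $\rho$.
\end{lemma}

\begin{proof}
We claim that, within $\A$, the position of wall $i$ is determined by the first
$\ell_{ij}$ bits of the positions of the walls $j\neq i$. Suppose that $B,B'\in\A$
agree on these bits, and that wall $i$ lies further out in $B'$ than in $B$. For
$j\neq i$ we have $|B(j)-B'(j)|<2^{T-\ell_{ij}}\leq\delta_{ij}$. Thus $p(B,i)$ lies
strictly on the inner side of every wall of $B'$. This contradicts
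$B'\subseteq X$.

Now record the positions of all walls outside $\rho$, and the first $t_r$ bits of
$B(i_r)$ for each $r$. By the claim, we can recover $B(i_1),\dots,B(i_m)$ in this
order. The stated bound counts the possible records. \qed
\end{proof}

\subsection{Capacity of a blocker}

So far, $X$ could have been any subset of the grid. We now use that it is a union
of $n$ cubes. For an integer $0\leq s\leq T/2$, let
\[
 \varphi_s(z)=\min(z,s)+(z-T+s)^+ .
\]
This counts the bits of a prefix of length $z$ that are among the first $s$ or the
last $s$ of the $T$ bits. The next lemma says that a blocker can depend on about
$sd$ such bits, and that any excess makes the class sparse. It is a converse to
Lemma~\ref{lem:adder}, where the last digits of $u$ were stored in the first
letters of $y$.

\begin{lemma}[Capacity]\label{lem:cap}
There is a constant $c\geq1$, depending only on $d$, such that for every wall $i$,
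every set $F$ of axes and every integer $0\leq s\leq T/2$,
\[
 |\A_F|\leq c\cdot2^{2|F|T-\Delta/2},\qquad\text{where}\quad
 \Delta=\sum_{j\in V_F}\varphi_s(\ell_{ij})-sd .
\]
\end{lemma}

\begin{proof}
For an axis $x$, let $\alpha_x\geq\kappa_x$ be the entries $\ell_{ij}$ of its two
walls $j$. We call the corresponding walls \emph{near} and \emph{far}, breaking
ties in a fixed way. We shall prove
\begin{align}
 |\A_F|&=O\bigl(2^{2|F|T-\sum_{x\in F}\varphi_s(\kappa_x)}\bigr),\label{eq:far}\\
 |\A_F|&=O\bigl(2^{2|F|T+sd-\sum_{x\in F}\varphi_s(\alpha_x)}\bigr).\label{eq:near}
\end{align}
The lemma follows by taking the geometric mean.

By~\eqref{eq:dist}, the two walls of axis $x$ are less than $2^{T-\kappa_x+2}$
apart. So they have $O(2^{2T-\kappa_x})$ joint positions. Since
$\varphi_s(\kappa_x)\leq\kappa_x$, this proves~\eqref{eq:far}.

For~\eqref{eq:near}, let
\[
 I=\{x\in F\mid\alpha_x>T-s\text{ and }\kappa_x\leq T-s-2\},
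\]
and renumber the axes so that $I=[1,k]$. Apply Lemma~\ref{lem:part} to
$[0,2^T-1]^d$, with $r_x=2^s$ for $x\in I$ and $r_x=2^{T-s}$ otherwise. As
$s\leq T-s$, the number of cells is $O(\prod_xN_x)$, where $N_x=2^{T-s}$ for
$x\in I$ and $N_x=2^s$ otherwise.

Let $B\in\A$, and let $Z$ be the cell containing $p=p(B,i)$. We claim that $Z$
determines $p[x]$ for every $x\in I$. Assume that the near wall of $x$ is the upper
one; the other case is symmetric. The far wall is not $i$, because $\kappa_x<T$.
By~\eqref{eq:dist}, $p[x]$ is less than $2^s$ from the near wall and at least
$2^{s+2}$ from the far wall. It thus exceeds the midpoint of $B_x$ by more than
$2^s\geq|Z_x|$. Suppose that the factor $Y_x$ of $Z\setminus X$ contains some
$z<p[x]$. Then $p[x/z]\notin X$, and $z$ lies strictly between the midpoint and
$p[x]$. If $x$ is the axis of $i$, then $p[x/z]\in B$. Otherwise, $p[x/z]$ is a
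blocker of $i$ closer to the centre than $p$. Both are impossible, so
$p[x]=\min Y_x$.

For $x\in F$, we now multiply $N_x$ by the number of positions of the near wall
given $Z$, and by the number of positions of the far wall given the near one. Up
to constant factors, \eqref{eq:dist} yields the following bounds.
\begin{itemize}
\item If $x\in I$, we know $p[x]$, and we get
 $2^{T-s}\cdot2^{T-\alpha_x}\cdot2^T$.
\item If $\alpha_x\leq T-s$, we know $p[x]$ to within $2^{T-s}$, and we get
 $2^s\cdot2^{T-\min(\alpha_x,s)}\cdot2^T$.
\item Otherwise $\alpha_x>T-s$ and $\kappa_x\geq T-s-1$. Both walls are within
 $O(2^s)$ of $p[x]$, and we get $2^s\cdot2^{T-s}\cdot2^s\leq2^{2T-s}$.
\end{itemize}
In each case the product is at most $2^{2T+s-\varphi_s(\alpha_x)}$; in the last one
we use $\varphi_s\leq2s$. An axis outside $F$ contributes only $N_x=2^s$.
Multiplying over all axes gives~\eqref{eq:near}. \qed
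\end{proof}

\subsection{Random runs}

We call the class $\A$ \emph{large} if $|\A|>c\cdot2^{(2d-4)T}$. For a large class,
Lemma~\ref{lem:enc} gives
\begin{equation}\label{eq:norun}
 \val(\rho)<4T\quad\text{for every run }\rho.
\end{equation}
Let $\Lambda$ be the least loss of a run of length four. By~\eqref{eq:norun}, it
is a positive integer.

\begin{lemma}\label{lem:random}
If $\A$ is large, then some run has value at least $4dT/(d+16)$. Moreover,
$\Lambda<576\,T/d$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cap} to the set of all axes and $s=T/2$. As
$\varphi_{T/2}(z)=z$, we obtain $\sum_j\ell_{ij}\leq(d/2+8)T$ for every wall $i$.

For $t\in[1,T]$, let $K_j(t)=\{i\mid\ell_{ij}\geq t\}$. This set contains $j$. Put
$f(t)=\sum_j1/|K_j(t)|$. By the Cauchy--Schwarz inequality,
$4d^2/f(t)\leq\sum_j|K_j(t)|$. Summing over $t$ gives
\begin{equation}\label{eq:harm}
 \sum_{t=1}^T\frac1{f(t)}\leq\frac1{4d^2}\sum_{i,j}\ell_{ij}
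 \leq\frac{d+16}{4d}\,T .
\end{equation}

List all walls in a uniformly random order, and call $j$ \emph{$t$-free} if it
comes first among $K_j(t)$. The value of this run is the number of pairs $(j,t)$
such that $j$ is $t$-free. The expected number of $t$-free walls is $f(t)$, so some
run has value at least $\sum_tf(t)$. By~\eqref{eq:harm} and Cauchy--Schwarz, this
sum is at least $4dT/(d+16)$.

Four $t$-free walls, taken in their order, form a run of loss at most $3(t-1)$.
Hence $f(t)\leq3$ for $t\leq\lceil\Lambda/3\rceil$. We have $z+16/z\geq8$ for all
$z>0$, and $z+16/z\geq8+\frac13$ for $0<z\leq3$. With~\eqref{eq:norun}
and~\eqref{eq:harm}, this gives
\[
 4T>\sum_tf(t)\geq8T+\frac\Lambda9-16\sum_t\frac1{f(t)}
 \geq4T+\frac\Lambda9-\frac{64T}d ,
\]
which is the second assertion. \qed
\end{proof}

Applying Lemma~\ref{lem:enc} to the run just found, and summing over the classes,
we obtain a bound in every dimension.

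\begin{theorem}[All dimensions]\label{thm:all}
For every fixed $d\geq2$,
\[
 M_d(n)=O\bigl(n^{2d-4+64/(d+16)}\log^{4d^2}n\bigr).
\]
\end{theorem}

\subsection{The exact exponent}

It remains to remove the term $64/(d+16)$. We assume in this subsection that
$d\geq23040$ and that $\A$ is large, and we derive a contradiction. The plan is to
apply Lemma~\ref{lem:cap} again, at a scale $s$ proportional to $\Lambda$. The
errors are then $O(\Lambda)$ with an absolute constant, while the main terms are of
order $\Lambda d$, however small $\Lambda$ is.

Put $s=20\Lambda$ and $h=d/2+1/20$. Lemma~\ref{lem:random} gives $s\leq T/2$. Fix a
run $J=(j_1,j_2,j_3,j_4)$ of loss $\Lambda$, and a set $F$ of $d-4$ axes that carry
no wall of $J$. Let $W=V_F$, so that $|W|=2d-8$. For every wall $i\in V$, define
\[
 \hi(i)=\sum_{j\in W}\min(\ell_{ij},s),\qquad
 \lo(i)=\sum_{j\in W}(\ell_{ij}-T+s)^+ .
\]
Lemmas~\ref{lem:enc} and~\ref{lem:cap} give
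$|\A|\leq c\cdot2^{(2d-4)T+\Lambda-\Delta/2}$, where $\Delta=\hi(i)+\lo(i)-sd$.
Since $\A$ is large, $\Delta\leq2\Lambda$. As $\lo(i)\leq\hi(i)$, we conclude that
\begin{equation}\label{eq:budget}
 \hi(i)+\lo(i)\leq2sh\qquad\text{and}\qquad\lo(i)\leq sh .
\end{equation}

\begin{definition}[Overlap]
The \emph{overlap} of a run $\rho$ of length four is
\[
 \ov(\rho)=\sum_{j\in W}\Bigl(\sum_{i\in\rho}\min(\ell_{ij},s)-s\Bigr)
 =\sum_{i\in\rho}\hi(i)-s|W| .
\]
\end{definition}

By~\eqref{eq:budget}, a run with a large overlap depends on few trailing bits.
These bits can then be saved by extending the run, which~\eqref{eq:norun} limits.

\begin{lemma}[Overlap]\label{lem:overlap}
Every run $\rho$ of length four and loss $\lambda$ has the following properties:
\begin{enumerate}
\item for every wall $j$, there is $i\in\rho$ with $\ell_{ij}>T-\lambda$;
\item if $\lambda\leq s$, the summand of each $j\in W$ in $\ov(\rho)$ is
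 nonnegative;
\item $\ov(\rho)\leq\lambda h+328\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property~1 holds for $j\in\rho$, because $\ell_{jj}=T$ and $\lambda>0$. If it failed
for some $j\notin\rho$, appending $j$ would contradict~\eqref{eq:norun}. Property~2
follows, since $T-s\geq s$.

For Property~3, we extend $\rho$ greedily. For $j\in W$, let $t_j$ be the largest
$\ell_{ij}$ with $i$ in the current run, and put $u_j=\min(s,T-t_j)$. The initial
value $U$ of $\sum_{j\in W}u_j$ satisfies
\[
 U\geq s|W|-\sum_{i\in\rho}\lo(i).
\]
While some $u_j$ is positive, choose $j\in W$ with $u=u_j$ largest. It is not yet
in the run, and appending it increases the value by $T-t_j\geq u$. Each $u_{j'}$
becomes $\min(u_{j'},T-\ell_{jj'})$, so it decreases by at most
\[
 (u-T+\ell_{jj'})^+\leq\frac us\,(s-T+\ell_{jj'})^+ .
\]
The sum therefore decreases by at most $(u/s)\lo(j)\leq uh$. When the process
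stops, the value has grown from $4T-\lambda$ by at least $U/h$. Hence
$U\leq\lambda h$ by~\eqref{eq:norun}. Using~\eqref{eq:budget},
\[
 \ov(\rho)\leq8sh-\sum_{i\in\rho}\lo(i)-s|W|\leq8sh-2s|W|+\lambda h .
\]
Finally, $8sh-2s|W|=8\Lambda+16s=328\Lambda$. \qed
\end{proof}

We next recover four groups of walls, which resemble the four groups of faces in
Section~\ref{sec:lower}.

\begin{lemma}[Four groups]\label{lem:groups}
There are disjoint sets $G_1,\dots,G_4\subseteq W$, each of size at least
$\beta=2h/3-91$, such that for every $a\in[1,4]$ and every $j\in G_a$:
\begin{enumerate}
\item $\ell_{jj'}\geq s$ for all $j'\in G_a$;
\item the quantity $w(j)=\sum_{b\neq a}\sum_{j'\in G_b}\min(\ell_{jj'},s)$ is at
 most $5\Lambda h+328\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:overlap}(1) for $J$, we can partition $W$ into $P_1,\dots,P_4$ so
that $\ell_{j_aj}>T-\Lambda$ for $j\in P_a$. Each $j\in P_a$ contributes at least
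$2s-\Lambda=39\Lambda$ to $\hi(j_a)+\lo(j_a)$. So $|P_a|\leq40h/39$
by~\eqref{eq:budget}. As $|W|\geq4h-9$, every part has size at least $12h/13-9$.

For $j\in P_a$, put $o_j=\sum_{b\neq a}\min(\ell_{j_bj},s)$. Then
$\sum_{j\in W}o_j=\ov(J)\leq\Lambda(h+328)$. Let
$G_a=\{j\in P_a\mid o_j\leq4\Lambda\}$. At most $h/4+82$ walls are discarded, and
$\frac{12}{13}-\frac14\geq\frac23$, so $|G_a|\geq\beta$.

Let $j\in G_a$. Since $4\Lambda<s$, we have $\ell_{j_bj}\leq4\Lambda$ for $b\neq a$.
Deleting $j_a$ from $J$ and appending $j$ thus gives a run $\rho$ of loss at most
$5\Lambda$. By Lemma~\ref{lem:overlap}(1), each $j'\in G_a$ satisfies
$\ell_{ij'}>T-5\Lambda\geq s$ for some $i\in\rho$. This $i$ must be $j$, because
$\ell_{j_bj'}\leq4\Lambda$ for $b\neq a$. This proves Property~1.

For $j'\in G_b$ with $b\neq a$, we have $j_b\in\rho$ and $\ell_{j_bj'}\geq s$. So the
summand of $j'$ in $\ov(\rho)$ is at least $\min(\ell_{jj'},s)$. The other summands
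are nonnegative, and hence $w(j)\leq\ov(\rho)\leq5\Lambda h+328\Lambda$. \qed
\end{proof}

The contradiction comes from a factor of two. When one wall is chosen from each
group, the overlap pays for their dependencies in both directions, whereas the
loss pays only for those that point forward in the run.

\begin{theorem}[High dimensions]\label{thm:exact}
For every fixed $d\geq23040$, we have $M_d(n)=O(n^{2d-4}\log^{4d^2}n)$. Consequently
$M_d(n)=n^{2d-4+o(1)}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower} and the bound on the number of classes, it suffices to
show that no class is large. Suppose that $\A$ is large, and take the groups of
Lemma~\ref{lem:groups}. Choose $i_a\in G_a$ uniformly and independently. Let $\rho$
be $(i_1,i_2,i_3,i_4)$ or its reverse, each with probability $1/2$. Let $L$ be the
sum of $\min(\ell_{ii'},s)$ over the six pairs in which $i$ precedes $i'$ in
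$\rho$. We claim that every outcome satisfies
\begin{equation}\label{eq:final}
 L\geq\Lambda\qquad\text{and}\qquad\sum_{a=1}^4w(i_a)\leq Lh+1312\Lambda .
\end{equation}

If $L\geq s=20\Lambda$, this follows from Lemma~\ref{lem:groups}(2). If $L<s$, no
term of $L$ is truncated, so the loss $\lambda$ of $\rho$ satisfies
$\Lambda\leq\lambda\leq L<s$. By Lemma~\ref{lem:groups}(1), the summand of
$j'\in G_b$ in $\ov(\rho)$ equals $\sum_{a\neq b}\min(\ell_{i_aj'},s)$.
Lemma~\ref{lem:overlap} then gives $\sum_aw(i_a)\leq\ov(\rho)\leq Lh+328\Lambda$.
This proves~\eqref{eq:final}.

For $a\neq b$, let $m_{ab}=\E\min(\ell_{i_ai_b},s)$. Summing over ordered pairs, we
have
\[
 \E L=\frac12\sum_{a\neq b}m_{ab},\qquad
 \E\sum_aw(i_a)=\sum_{a\neq b}|G_b|\,m_{ab}\geq2\beta\,\E L .
\]
By~\eqref{eq:final}, $2\beta\,\E L\leq(h+1312)\,\E L$ and $\E L>0$. Therefore
$h/3-182\leq1312$, that is, $h\leq4482$. This contradicts $d\geq23040$. \qed
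\end{proof}

\section{Dimension three}\label{sec:three}

In dimension three, a blocker depends on only two other walls once a point inside
the cube is known. The possible patterns of dependencies can then be examined
directly.

\begin{theorem}[Dimension three]\label{thm:three}
$M_3(n)=O(n^3\log^3n)$.
\end{theorem}

\begin{proof}
Let $B$ be a maximal cube. Let $\mu_x$ be the largest power of two that is at most
$|B_x|$, and choose $o\in B$ such that $\mu_x$ divides $o[x]$ for every $x$. Put
$P=\mu_1\mu_2\mu_3$. There are $O(\log^3n)$ choices of $\mu$, and $O(n^3/P)$ choices
of $o$ for each. Define a digraph $D$ on the six walls. For each wall $i$ and each
other axis $y$, draw an arc from $i$ to the upper wall of $y$ if
$p(B,i)[y]\geq o[y]$, and to the lower wall otherwise. It suffices to show that
$O(P)$ maximal cubes share the same $\mu$, $o$ and $D$. We assume
$\mu_1\leq\mu_2\leq\mu_3$.

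Among these cubes, a wall on axis $x$ has at most $2\mu_x$ positions. Moreover, its
position is determined by those of its two successors in $D$. Indeed, if $B$ and
$B'$ agree on the successors of $i$, and wall $i$ lies further out in $B'$, then
$p(B,i)\in B'$. Call three walls \emph{good} if they induce an acyclic subgraph and
the product of their values $\mu_x$ is at least $P$. Good walls are determined by
the other three walls, which have at most $8P$ joint positions. So we may assume
that no three walls are good.

Let $i$ and $i'$ be the walls of axis~$3$. They are not adjacent in $D$. Each of
the other four walls $j$ must lie on a $2$-cycle with $i$ or $i'$, since otherwise
$i,i',j$ are good. As $i$ and $i'$ have two successors each, the walls fall into two
triples: $i$ with its successors, and $i'$ with its successors. Each triple has one
wall per axis, and $i'$ is not adjacent to the successors of $i$. These two
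successors must form a $2$-cycle, since otherwise they are good together with $i'$.
The same holds for the successors of $i'$. Thus no arc joins the two triples.

We show that each triple has $O(\sqrt P)$ joint positions, which finishes the proof.
After reflections, the triple consists of the upper walls. Their blockers lie in
\[
 \Gamma=\prod_x\bigl[o[x],\,o[x]+2\mu_x\bigr].
\]
Let $S$ be the set of minimal points of $\Gamma\setminus X$. The upper corner $u$ of
$B$ is then maximal among the points of $\Gamma$ that are not above any point of
$S$. Lemma~\ref{lem:part}, with $k=3$ and $r_x=\lceil\sqrt{\mu_x}\rceil$, divides
$\Gamma$ into $O(\sqrt P)$ cells. In each cell, the complement of $X$ is a product,
so it is empty or has a least point. Hence $|S|=O(\sqrt P)$.

It remains to apply the usual sweep along axis~$3$. Start from the rectangle
$\Gamma_1\times\Gamma_2$, and remove the upper quadrant of each point of $S$ when
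its height is reached. Each removal creates at most two new maximal points. The
pair $(u[1],u[2])$ is a maximal point of what remains at height $u[3]$, and it
determines $u[3]$. So there are at most $2|S|+1$ possible corners $u$. \qed
\end{proof}

\section{Applications}\label{sec:app}

\paragraph*{Monadic formulas.}
Over linear integer arithmetic without modulo constraints, a monadic decomposition
in DNF describes a finite union of possibly unbounded cubes~\cite{MSL21}. Call a
conjunction of interval constraints a \emph{prime implicant} of the formula if it
implies the formula and no strictly weaker such conjunction does. Up to
equivalence, the prime implicants are the maximal cubes. Replacing $\pm\infty$ by
values beyond all finite endpoints does not change their number, so our bounds
apply. For $n$ terms over $d\geq23040$ variables, the list of all prime implicants
has worst-case length $n^{2d-4+o(1)}$. By Theorem~\ref{thm:lower}, the same holds
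for the list of those satisfied by one given input, that is, for the maximal
reasons of a single decision in the sense of~\cite{ABSTZ26}.

\paragraph*{The maximal cube algorithm.}
The algorithm \textsc{LearnMaxCube} of~\cite{MSL21} is analysed there by counting
all maximal cubes. Theorem~\ref{thm:lower} shows that no sharpening of this count
can give an exponent below $2d-4$. The algorithm itself does better. Every maximal
cube is a union of cells of the grid spanned by the cuts of the target, and each
iteration covers the previously uncovered cell of its counterexample. So there are
at most $(2n)^d$ iterations. For $d\geq5$, on the targets of
Theorem~\ref{thm:lower}, the learner thus meets at most a fraction $n^{4-d+o(1)}$ of
the maximal cubes, whichever counterexamples it receives.

\section{Conclusion and future work}\label{sec:conclusion}

The worst-case number of maximal cubes in a union of $n$ cubes is $n^{2d-4+o(1)}$ in
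every sufficiently high fixed dimension, and $n^{3+o(1)}$ in dimension three. In
high dimension, this lies strictly between the bounds for point obstacles and for
arbitrary subsets of the grid.

Three questions remain. First, we have not determined the exponent for
$4\leq d<23040$. Dimension four is the only one in which we do not know whether it
exceeds $d$. Second, our bounds in high dimension differ by a factor
$2^{O(\sqrt{\log n})}$, and we do not know whether $M_d(n)=o(n^{2d-4})$ there. Third,
the cubes of an adder overlap heavily, and the answer may be different for unions
of disjoint cubes, such as those given by decision trees.

\appendix

\section{Proof of Lemma~\ref{lem:gp}}

\begin{proof}
Let $X=R_1\cup\dots\cup R_n$ be arbitrary, and put $K=4n$. Replace every side
$[l,u]$ of $R_r$ by $[Kl-2n-r,\;Ku+2n+r]$, and let $X'$ be the new union. On each
axis, the new cuts are congruent to $2n\pm(r+\frac12)$ modulo $K$, so they are
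distinct.

Since $2n+r<K$, we have $Kv\in X'$ if and only if $v\in X$. Since $2n+r\geq K/2$, the
set $X'$ contains every point within $L_\infty$-distance $K/2$ of a point $Kv$ with
$v\in X$. Let $B=\prod_x[l_x,u_x]$ be maximal in $X$. Then $\prod_x[Kl_x,Ku_x]$ lies
in $X'$, and extends to a maximal cube $B'$ of $X'$. The set $\{v\mid Kv\in B'\}$ is
a cube in $X$ that contains $B$, so it equals $B$. Thus $B\mapsto B'$ is injective.

On each axis, the $2n$ cuts delimit $2n-1$ finite intervals. Membership in $X'$
depends only on the intervals that contain the coordinates, so each side of a
maximal cube is a union of such intervals. Contracting every interval to a point
therefore preserves the number of maximal cubes, and gives the required form. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:part}}

\begin{proof}
We cut along the axes in order. Suppose that $Z_1,\dots,Z_{y-1}$ have been chosen.
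Divide $\Gamma_y$ into $\lceil|\Gamma_y|/r_y\rceil$ intervals of at most $r_y$ points.
Subdivide further at both cuts on axis $y$ of every cube among $R_1,\dots,R_n$ that
splits some $Z_x$ with $x<y$ and $x\leq k$. The resulting intervals are the choices
for $Z_y$. As the cuts are distinct, fewer than $r_x$ cubes split $Z_x$. This gives
the bound on the number of cells.

Let $Z$ be a cell, and let $R$ be one of the $n$ cubes that meets $Z$. If $R$ splits
one of $Z_1,\dots,Z_k$, let $Z_x$ be the first. By construction, $R$ splits no later
side of $Z$, so membership in $R$ depends, within $Z$, on coordinate $x$ alone.
Otherwise, it depends only on the last $d-k$ coordinates. Intersecting the
complements of these cubes gives the stated product. \qed
\end{proof}

\end{document}
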